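# Phase retrieval with wavelet frames: a short proof of a corrected convergence theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we revisit the convergence theorem of Pang, Li, Wen and Shen for proximal alternating linearization in wavelet frame based phase retrieval. The theorem is false as stated, and we give a short proof of a corrected version. Under the original hypotheses, the objective values converge and every cluster point is a Nash equilibrium. If the two weight functions are tame, for instance semialgebraic or analytic, then the coefficients, the weights and the moduli of the phase variable converge. If moreover the $\ell_1$ weight has minimum zero, the whole sequence converges. Both choices of weights proposed by those authors meet these two conditions. The proof needs no subgradient estimate and does not invoke the Kurdyka–Łojasiewicz inequality. Two counterexamples show that neither added hypothesis can be dropped.

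*Keywords:* phase retrieval, wavelet frame, proximal alternating linearization, tame function, counterexample.

## 1. Introduction

Phase retrieval asks for a signal $x\in\mathbb C^n$ given magnitudes $b\approx|Ax|$. Pang, Li, Wen and Shen [1] write $x=W^T\alpha$ in a tight frame. They update in turn the coefficients $\alpha$, a phase variable $y$, and parameters $\lambda$ that set the weights $\rho_1(\lambda_i)$ and $\rho_2(\lambda_i)$ of an $\ell_1$ and a squared $\ell_2$ penalty.

Their main result, [1, Theorem 1], assumes smooth convex weights (Assumption 1 below) and a proximal parameter $t>2\lambda_{\max}$. It asserts that the objective values and all three variables converge, and that the limit is a Nash equilibrium.

### 1.1. Existing convergence proofs

The proof in [1] follows the Kurdyka–Łojasiewicz (KL) scheme of [2, 3]. It combines a descent estimate, a subgradient bound, the nonsmooth KL inequality [4] and the convergence argument of [3]. Two of its steps are not justified.

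- It treats the objective as semialgebraic, which Assumption 1 does not imply.
- It uses that the modulus of the phase variable tends to zero when the measurement does. With zero noise tolerance, however, $|y^k|=b$ for all $k$.

The closest related results also rest on the KL inequality. Pauwels, Beck, Eldar and Sabach [5] prove convergence of the signal for Fienup iterations with a convex semialgebraic prior, and describe the auxiliary variable through its accumulation points. Bolte and Pauwels [6] treat majorization-minimization methods.

### 1.2. Our approach

The statement in [1] cannot be proved as it stands, because both gaps lead to counterexamples (Theorem 2). We prove it for tame weights with $\min\rho_1=0$, and prove its assertions on objective values and equilibria with no added hypothesis (Theorem 1).

The proof has three ingredients.

1. The linearized step is an exact proximal step in another norm, as in [7]. Following [6], we track the optimal value of that step.
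2. On each level of this value we select the shortest possible step. The selected steps form a curve of finite length. One inequality, obtained by comparing minimizers, bounds each actual step by an arc of this curve.
3. An orthogonality relation shows that $\{y^k\}$ has only one cluster point.

The curve is a discrete-step version of the *talweg* behind Kurdyka's inequality [8]; see also [9, 10]. That idea is not ours. We apply it directly to the steps of the algorithm, which replaces the subgradient bound, the nonsmooth KL theorem and the argument of [3]. The explicit projection formula of [1, Lemma 1] is not needed either.

### 1.3. Organization

Section 2 recalls the facts on tame functions that we use. Section 3 states the algorithm and the convergence theorem, and section 4 states the counterexamples. Section 5 concludes. The convergence proof occupies subsections 6.1 and 6.2, and the rest of section 6 constructs the counterexamples.

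### 1.4. Notations

We regard $\mathbb C^n$ as a real Euclidean space with $\langle x,y\rangle=\operatorname{Re}x^*y$, and take gradients in this sense. We write $\|x\|_M^2=\langle x,Mx\rangle$. The modulus, the product $\circ$ and $\operatorname{sgn}x=x/|x|$ act entrywise, with $\operatorname{sgn}0=1$ as in [1]. The orthogonal projection onto a closed convex set $D$ is $P_D$.

## 2. Preliminaries

We call $\rho_1,\rho_2$ *tame* if their restrictions to compact intervals of $\mathbb R_+$ are definable in a common o-minimal structure on the real field. Semialgebraic functions and real analytic functions are tame. The reader may replace "definable" by "semialgebraic" throughout. We use the following standard facts [11].

**(T1)** A set described by a first-order formula in definable sets and functions is definable. A definable subset of $\mathbb R$ is a finite union of points and intervals.

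**(T2)** A definable function $(a,a')\to\mathbb R$ is $C^1$ and monotone on $(a,a+\eta)$ for some $\eta>0$.

## 3. Model, algorithm and convergence results

### 3.1. The model

Let $A\in\mathbb C^{m\times n}$, $b\in\mathbb R^m_+$, $\kappa,\epsilon\ge0$ and $\omega_1,\omega_2>0$. Let $W\in\mathbb R^{L\times n}$ satisfy $W^TW=I$, and put $B=AW^T$. Define the compact sets
$$D=\{r\in\mathbb R^m_+:\omega_1\|r-b\|_1+\omega_2\|r-b\|^2\le\epsilon\},\qquad \Delta=\{y\in\mathbb C^m:|y|\in D\}.$$
The model minimizes $f=F_1+F_2$ over $\mathbb C^L\times\Delta\times\mathbb R_+^L$, where
$$
\begin{aligned}
F_1(\alpha,\lambda)&=\sum_i\big(\rho_1(\lambda_i)|\alpha_i|+\rho_2(\lambda_i)|\alpha_i|^2\big),\\
F_2(\alpha,y)&=\tfrac12\|B\alpha-y\|^2+\tfrac\kappa2\|(I-WW^T)\alpha\|^2 .
\end{aligned}
$$
A *Nash equilibrium* is a point at which each of $\alpha,y,\lambda$ minimizes $f$ with the other two fixed. The Hessian of $F_2$ in $\alpha$ is $H=B^*B+\kappa(I-WW^T)$, and $\lambda_{\max}$ denotes its largest eigenvalue.

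**Assumption 1** ([1]). The functions $\rho_1,\rho_2:\mathbb R\to\mathbb R_+$ are coercive, convex and $C^2$, with $\rho_1''+\rho_2''>0$.

**Lemma 1.** *Under Assumption 1, for $s>0$ the function $\rho_1+s\rho_2$ has a unique minimizer $\Lambda(s)$ on $\mathbb R_+$. The map $\Lambda$ is bounded and extends continuously to $s=0$, and $\Lambda(0)$ minimizes $\rho_1$ on $\mathbb R_+$.*

### 3.2. The algorithm

From any feasible point, the iteration [1, (17)] is
$$\alpha^{k+1}=\arg\min_\alpha\ F_1(\alpha,\lambda^k)+\langle H\alpha^k-B^*y^k,\alpha\rangle+\tfrac t2\|\alpha-\alpha^k\|^2,\tag{1a}$$
$$y^{k+1}=P_D(|B\alpha^{k+1}|)\circ\operatorname{sgn}(B\alpha^{k+1}),\tag{1b}$$
$$\lambda_i^{k+1}=\Lambda(|\alpha_i^{k+1}|)\ \text{ if }\alpha_i^{k+1}\neq0,\qquad \lambda_i^{k+1}=\lambda_i^k\ \text{ otherwise}.\tag{1c}$$
Since $\|y-h\|\ge\||y|-|h|\|$, with equality for equal phases, the pair $(y^{k+1},\lambda^{k+1})$ minimizes $f(\alpha^{k+1},\cdot,\cdot)$.

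### 3.3. Convergence results

**Theorem 1.** *Let Assumption 1 hold and let $t>\lambda_{\max}$.*

*(i) The values $f(\alpha^k,y^k,\lambda^k)$ converge, the iterates are bounded, and every cluster point is a Nash equilibrium.*

*(ii) If $\rho_1,\rho_2$ are tame, then $\sum_k\|\alpha^{k+1}-\alpha^k\|<\infty$, and $\alpha^k$, $\lambda^k$ and $|y^k|$ converge. So does $y_j^k$, except possibly when $\lim(B\alpha^k)_j=0<\lim|y_j^k|$.*

*(iii) If $\rho_1,\rho_2$ are tame and $\min_{\mathbb R_+}\rho_1=0$, then $(\alpha^k,y^k,\lambda^k)$ converges to a Nash equilibrium.*

The proof uses Assumption 1 only on $\mathbb R_+$. Part (iii) therefore covers both choices proposed in [1], namely $\rho_1=\mu\lambda$ or $\mu\lambda^2$, with $\rho_2=(C-\lambda)^2$.

**Remark.** In (1a) the linear term is the first-order Taylor term of $F_2$. The gradient formula displayed in [1] is twice the Wirtinger derivative. Read literally, it gives (1a) with $\rho_1,\rho_2,t$ halved. Since we need only $t>\lambda_{\max}$, Theorem 1 covers that reading too, with $f$ formed from the halved weights. The counterexamples below transfer to it by doubling $\rho_1,\rho_2,t$.

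## 4. Counterexamples

**Theorem 2.** *There are instances of (1) with $W=I$ and $\epsilon=0$, satisfying Assumption 1 and $t>2\lambda_{\max}$, of each of the following kinds.*

*(i) $\rho_1(0)=0$, and $\{\alpha^k\}$ does not converge.*

*(ii) $\rho_1=3+\lambda^2$, $\rho_2=\lambda^2$, $A$ is a coded diffraction matrix, and $\{y^k\}$ does not converge.*

Here a coded diffraction matrix is a stack of blocks $\mathcal F\operatorname{diag}(I_l)$, with $\mathcal F$ the DFT matrix and $I_l$ arbitrary masks. Both examples use specially designed measurements, so they say nothing about the random masks in the experiments of [1].

Nonconvergence for smooth objectives that are not tame is a known phenomenon [12, 13], and functions are fitted to prescribed orbits in [14]. Example (ii) exploits a metric that degenerates at the limit point; Grandjean [15] showed that gradient trajectories of singular metrics can spiral. Our task is to produce these effects inside the model of [1].

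## 5. Conclusions

For tame weights with $\min\rho_1=0$, the convergence claimed in [1] holds and has a short direct proof. If either condition is removed, the claim fails in general. Convergence of the objective values and the equilibrium property of cluster points need neither condition.

## 6. Proofs

### 6.1. Proof of Lemma 1

The function $\rho_1+s\rho_2$ is coercive and strictly convex, so $\Lambda(s)$ exists and is unique. Choose $\bar\lambda$ beyond which both weights increase. Then $\Lambda\le\bar\lambda$.

Let $0<s_k\to s$. Every cluster point of $\Lambda(s_k)$ minimizes $\rho_1+s\rho_2$, which proves continuity at $s>0$. If $s=0$, comparing $\Lambda(s_k)$ with any minimizer $\mu$ of $\rho_1$ gives $\rho_2(\Lambda(s_k))\le\rho_2(\mu)$. Every cluster point then minimizes the strictly convex function $\rho_1+\rho_2$ on the interval $\arg\min_{\mathbb R_+}\rho_1$, so there is only one. ∎

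### 6.2. Proof of Theorem 1

Write $u=(y,\lambda)$ and $U=\Delta\times[0,\bar\lambda]^L$, with $\bar\lambda$ enlarged so that $u^0\in U$. This compact set contains every $u^k$, and $f(\alpha,\cdot)$ attains its minimum on it. Put $M=tI-H\succ0$. For $p=(\alpha,u,\beta)$ define
$$d(p)=\|\beta-\alpha\|_M,\qquad V(p)=f(\beta,u)+\tfrac12d(p)^2 .$$
Call $p$ a *step* if $u$ minimizes $f(\alpha,\cdot)$ on $U$ and $\beta$ minimizes $V(\alpha,u,\cdot)$. The steps form a closed set.

Since $F_2$ is quadratic in $\alpha$, the function minimized in (1a) differs from $V(\alpha^k,u^k,\cdot)$ by a constant. Hence $p_k=(\alpha^k,u^k,\alpha^{k+1})$ is a step for $k\ge1$. With $V_k=V(p_k)$ and $d_k=d(p_k)$, we have
$$V_{k+1}\le f(\alpha^{k+1},u^{k+1})\le f(\alpha^{k+1},u^k)=V_k-\tfrac12d_k^2 .\tag{2}$$

**(i)** By (2), $V_k$ and $f(\alpha^k,u^k)$ converge to a common limit $V_\infty\ge0$, and $d_k\to0$.

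If $c=\min_{\mathbb R_+}(\rho_1+\rho_2)>0$, then $f\ge c|\alpha_i|$ whenever $|\alpha_i|\ge1$, so $\{\alpha^k\}$ is bounded. Otherwise the weights have a common zero, and $\Lambda$ is constantly equal to it. Let $E$ be the span of the coordinates that are nonzero in some $\alpha^k$ with $k\ge1$. For large $k$ both weights vanish on these coordinates, so
$$\alpha^{k+1}-\alpha^k=-t^{-1}P_E(H\alpha^k-B^*y^k).$$
This vector is orthogonal to $E\cap\ker H$, because $\ker H\subset\ker B$. The component of $\alpha^k$ in $E\cap\ker H$ is therefore eventually constant. The other component is bounded, because the bounds on $F_2$ and $y^k$ bound $\langle\alpha^k,H\alpha^k\rangle$.

If $(\hat\alpha,\hat u)$ is a cluster point, then $(\hat\alpha,\hat u,\hat\alpha)$ is a step. So $\hat u$ minimizes $f(\hat\alpha,\cdot)$, and $\hat\alpha$ minimizes $f(\cdot,\hat u)+\frac12\|\cdot-\hat\alpha\|_M^2$. The last term has zero gradient at $\hat\alpha$, so $\hat\alpha$ also minimizes the convex function $f(\cdot,\hat u)$.

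**(ii)** Let $K$ be the set of steps in a closed ball containing all $p_k$. It is compact, and definable by (T1). For $p,p'\in K$, the definition of a step gives
$$V(p')\le f(\beta,u')+\tfrac12\|\beta-\alpha'\|_M^2,\qquad 0\le f(\alpha',u)-f(\alpha',u').$$
Adding these and subtracting $V(p)$, we get
$$V(p')-V(p)\le\big[f(\beta,u')-f(\beta,u)-f(\alpha',u')+f(\alpha',u)\big]+\tfrac12\|\beta-\alpha'\|_M^2-\tfrac12\|\beta-\alpha\|_M^2 .$$
The function $f$ is a finite sum of products $g(\alpha)h(u)$ of locally Lipschitz functions. The bracket is therefore $O(\|\beta-\alpha'\|\,\|u'-u\|)$, and for some constant $C$,
$$V(p')-V(p)\le C\big(d(p)+\|p'-p\|\big)\|p'-p\|\qquad(p,p'\in K).\tag{3}$$

If some $V_k$ equals $V_\infty$, then $d_k$ is eventually zero. Otherwise, by (T1), $V(K)$ contains an interval $J=(V_\infty,V_\infty+\eta)$. For $s\in J$, let $\gamma(s)$ be the lexicographically least minimizer of $d$ on the compact set $K\cap\{V=s\}$, and put $d_*(s)=d(\gamma(s))$.

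These functions are definable. By (T2) we may shrink $\eta$ so that $d_*$ and the coordinates of $\gamma$ are $C^1$ and monotone. As $\gamma$ is bounded, $\int_J\|\gamma'\|<\infty$. As $0\le d_*(V_k)\le d_k\to0$, the function $d_*$ is nondecreasing.

Apply (3) to $\gamma(s)$ and $\gamma(s')$, divide by $s'-s$, and let $s'\downarrow s$. This gives $1\le Cd_*(s)\|\gamma'(s)\|$. For large $k$ and $s\in J$ with $s\le V_k$, we have $d_*(s)\le d_*(V_k)\le d_k$. Hence
$$\tfrac12d_k^2\le V_k-V_{k+1}\le Cd_k\int_{V_{k+1}}^{V_k}\|\gamma'(s)\|\,ds .$$
So $d_k\le2C\int_{V_{k+1}}^{V_k}\|\gamma'\|$, the series $\sum d_k$ converges, and $\alpha^k\to\hat\alpha$.

Let $S$ be the set of $i$ with $\alpha_i^k\ne0$ infinitely often. For $i\notin S$, $\lambda_i^k$ is eventually constant. For $i\in S$, it eventually equals $\Lambda$ at the latest nonzero value of $|\alpha_i^k|$, so it tends to $\hat\lambda_i=\Lambda(|\hat\alpha_i|)$ by Lemma 1. The claims on $y^k$ follow from (1b) and the continuity of $P_D$.

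**(iii)** For $i\in S$, either $\hat\alpha_i\ne0$ or $\rho_1(\hat\lambda_i)=\min\rho_1=0$. In both cases $F_1(\cdot,\hat\lambda)$ is differentiable in $\alpha_i$ at $\hat\alpha$.

Let $y,y'$ be cluster points of $\{y^k\}$. By (i), $\hat\alpha$ minimizes both $f(\cdot,y,\hat\lambda)$ and $f(\cdot,y',\hat\lambda)$, so $(B^*y)_i=(B^*y')_i$ for $i\in S$. For large $k$, $\alpha^k$ is supported in $S$. With $h^k=B\alpha^k$ we obtain
$$0=\langle y-y',h^k\rangle=\sum_{j:\,y_j\ne y_j'}|h_j^k|\,\langle y_j-y_j',\operatorname{sgn}h_j^k\rangle .$$
For each $j$ in this sum, $|y_j|=|y_j'|>0$ by (ii). Along a subsequence with $y^k\to y$, the $j$th inner product tends to $|y_j-y_j'|^2/(2|y_j|)>0$. Thus all these $h_j^k$ eventually vanish along the subsequence, and $\operatorname{sgn}0=1$ gives $y_j=|y_j|$. By symmetry $y_j'=|y_j'|$, so $y_j=y_j'$. The sum is therefore empty, and $y=y'$. ∎

### 6.3. Proof of Theorem 2(i)

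We prescribe an oscillating orbit and fit $\rho_1$ to it. In both examples, $y^0$ and $\lambda^0$ are obtained from $\alpha^0$ by (1b) and (1c).

*The weights.* Let $\rho_2=20-\lambda+(\lambda-19)_+^3$. Let $\rho_1$ be the Legendre transform of $s^2/2-\chi(s)$, where $\chi\in C^2$ will be supported in $(16,19)$ with $|\chi''|<1$. Then Assumption 1 holds, $\rho_1(0)=0$, and $\Lambda(s)=s-\chi'(s)$ on $(0,19]$.

Put $g=A^*(A\alpha-y)$. If $s=|\alpha_i|\in(0,19]$, a nonzero number $\alpha_i^+$ solves (1a) exactly when
$$(t+40-2s+2\chi'(s))\,\alpha_i^++\big(\tfrac12s^2+\chi(s)-s\chi'(s)\big)\operatorname{sgn}\alpha_i^+=t\alpha_i-g_i .\tag{4}$$

*The measurements.* Write $\alpha=(x,x',a_0,a_1,a_2,a_3)$, $h=\sum\mathrm i^ja_j$ and $h'=\sum\mathrm i^{-j}a_j$. Set
$$\varphi(s)=40s-\tfrac32s^2,\qquad \hat a_0=\hat a_2=17,\qquad \hat a_1=\hat a_3=18,$$
$$c_j=-\varphi'(\hat a_j)-\tfrac{308}{39}>0,\qquad \tau_j=c_j\hat a_j+\varphi(\hat a_j)>0 .$$
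The rows of $A$ and their data are as follows.

| Rows | $x,\ x'$ | $h,\ h'$ | $x+h,\ x'+h'$ | $\sqrt{c_j}\,a_j$ |
|---|---|---|---|---|
| Datum | $81/2$ | $1$ | $0$ | $\tau_j/\sqrt{c_j}$ |

Fix any $t>2\lambda_{\max}$. If $x'=\bar x\neq0$, $a_j>0$ and $h\ne0$, then $g_{x'}=\overline{g_x}$ and
$$g_x=2x+h-\tfrac{81}2\operatorname{sgn}x,\qquad g_{a_j}=c_ja_j-\tau_j+2\operatorname{Re}\big(\mathrm i^{-j}(2h+x-\operatorname{sgn}h)\big).$$

*The orbit.* For small $r>0$ put
$$r^+=r-r^4,\qquad\theta(r)=\tfrac\pi4+\tfrac1{10}\sin\log r,\qquad x(r)=(1-r)e^{\mathrm i\theta(r)} .$$
Let $\mathcal O_l$ denote any smooth function of $r$ whose $q$th derivative is $O(r^{l-q})$ for all $q\ge0$.

Define $h(r)$ so that (4) holds for the coordinate $x$, with $x^+=x(r^+)$. Passing from $r$ to $r^+$ changes $x$ and $\operatorname{sgn}x$ by $\mathcal O_3$, so $g_x=-\varphi(1-r)e^{\mathrm i\theta}+\mathcal O_3$. It follows that
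$$h=(39r+\tfrac32r^2)e^{\mathrm i\theta}+\mathcal O_3,\qquad \operatorname{sgn}h=e^{\mathrm i\theta}+\mathcal O_2,\qquad 2h+x-\operatorname{sgn}h=\tfrac{77}{39}h+\mathcal O_2 .$$
Set $a_j(r)=\hat a_j+\frac12\operatorname{Re}(\mathrm i^{-j}h(r))$, so that $\sum\mathrm i^ja_j=h$. By the choice of $c_j$ and $\tau_j$, we have $g_{a_j}=-\varphi(a_j)+\mathcal O_2$.

With $s=a_j(r)$ and $\delta=a_j(r^+)-a_j(r)=\mathcal O_4$, equation (4) for $a_j$ becomes
$$\chi(s)+(s+2\delta)\chi'(s)=e,\tag{5}$$
where $e=\mathcal O_2$ does not depend on $\chi$.

The argument of $\frac d{dr}(re^{\mathrm i\theta})$ stays within $1/5$ of $\pi/4$. Hence $|a_j'(r)|$ lies between positive constants, $a_0$ and $a_2$ parametrize the two sides of $17$, and $a_1$ and $a_3$ parametrize the two sides of $18$. Near these two points, $\delta$ and $e$ are therefore $C^1$ functions of $s$. Both vanish there together with their first derivatives.

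Solve the linear equation (5) near each point, with $\chi(\hat a_j)=0$. The solution is $C^2$, and $\chi'(\hat a_j)=\chi''(\hat a_j)=0$. Cutting it off at a sufficiently small scale gives $|\chi''|<1$ and preserves (5) near $\hat a_j$.

For small $r_0$ and $r_{k+1}=r_k^+$, the points $(x,\bar x,a_0,\dots,a_3)(r_k)$ now form an orbit of (1). Since $\log r_k\to-\infty$ with increments tending to zero, $x(r_k)$ does not converge. ∎

### 6.4. Proof of Theorem 2(ii)

We first show that sums of moduli can match a given Taylor polynomial.

**Lemma 2.** *Let $G$ be smooth and real near $0\in\mathbb R^d$, with $G(0)>0$ and $\nabla^2G(0)\succ0$. For each $\nu\ge2$, some finite sum $\sum c_j|1+\gamma_j\ell_j|$, with $c_j>0$, $\gamma_j\in\mathbb C$ and real linear forms $\ell_j$, has the same Taylor polynomial of degree $\nu$ at $0$ as $G$.*

*Proof.* The Taylor polynomials of such sums form a convex cone $\mathcal C$. It contains every affine function with positive constant term.

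For $|\gamma|=1$ and $c=\operatorname{Re}\gamma$, write $|1+\gamma s|=\sqrt{1+2cs+s^2}=\sum g_l(c)s^l$. Each $g_l$ is a polynomial of degree $l$, and the integral of the series over $c\in[-1,1]$ is $2+2s^2/3$. So on $[-1,1]$, $g_2$ takes a positive value and each $g_l$ with $l\ge3$ takes both signs.

Let $2\le l\le\nu$, and suppose that $\overline{\mathcal C}$ contains all homogeneous polynomials of degrees $l+1,\dots,\nu$. Remove those degrees from the Taylor polynomial of $|1+T\gamma\ell|$, divide by $T^l$, and let $T\to\infty$. This shows that $g_l(c)\ell^l\in\overline{\mathcal C}$.

The powers $\ell^l$ span the homogeneous polynomials of degree $l$. By descending induction, $\overline{\mathcal C}$ contains all homogeneous polynomials of degrees $3,\dots,\nu$ and all positive semidefinite quadratic forms. The Taylor polynomial of $G$ thus lies in the interior of $\overline{\mathcal C}$, and hence in $\mathcal C$ by convexity. ∎

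*The data.* Take $t=3$, and note that $\lambda^k=0$ for all $k$. We work in the real subspace
$$\mathcal X=\{\alpha=(x,w,z,\bar z,\zeta,\bar\zeta):x,w\in\mathbb R,\ z,\zeta\in\mathbb C\}\subset\mathbb C^6,$$
near $e_1=(1,0,\dots,0)$. Define
$$\eta_1=\frac{\operatorname{Re}z-w^4}{w^5},\qquad \eta_2=\frac{\operatorname{Im}z-w^2\operatorname{Re}z}{w^7},\qquad \eta_3+\mathrm i\eta_4=\frac{\zeta}{w^{11}},$$
$$\Phi=w^9(4\eta_1+2\eta_2)+\tfrac12w^{10}(5\eta_1^2-2\eta_1\eta_2+3\eta_2^2)+w^{11}\big(\tfrac12(\eta_3-1)^2-\eta_1\eta_4\big).$$
Then $P=w^{22}/22+2w^{20}\Phi$ is a polynomial divisible by $w^9$. Put $R=\|\alpha\|$ and $N_0=R-3R\,P(\alpha/R)$.

Apply Lemma 2, with $\nu=30$, to $N_0$ on the hyperplane $x=1$. Extend the forms $\ell_j$ complex-linearly to $\mathbb C^6=\mathcal X\oplus\mathrm i\mathcal X$, and set
$$N=\sum_j\tfrac12c_j\big(|x+\gamma_j\ell_j|+|x+\bar\gamma_j\ell_j|\big).$$
This function is invariant under the conjugation that fixes $\mathcal X$, so $\nabla N(\alpha)\in\mathcal X$ for $\alpha\in\mathcal X$ near $e_1$. By homogeneity, $\nabla N=\nabla N_0+O(\|\alpha-xe_1\|^{30})$ there.

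Every linear form is a multiple of the zero-frequency row of a block $\mathcal F\operatorname{diag}(I_l)$ with an arbitrarily small mask. Giving datum $0$ to all other rows, we can therefore arrange that
$$\sum_jb_j|(A\alpha)_j|=3\|\alpha\|_1+N(\alpha).$$
The matrix $A^*A$ is diagonal, and one more mask with zero data makes it $I$. Thus $\lambda_{\max}=1$.

In the variable $v=\alpha+\operatorname{sgn}\alpha$, the update (1a) reads
$$v^+=v-\tfrac13\big(\alpha-\nabla N(\alpha)\big),\tag{6}$$
provided that $\alpha$ has no zero entry and every entry on the right has modulus greater than $1$.

*One iteration.* Write
$$z=re^{\mathrm i\theta},\quad r=w^4+w^5\xi_1,\quad\theta=w^2+w^3\xi_2,\quad\xi=\xi_1+\mathrm i\xi_2,\quad\zeta=\varrho w^{11}e^{\mathrm i\vartheta},\quad\delta=w^{20}.$$
For small $w_0$, consider the region
$$x>0,\quad0<w\le w_0,\quad|R-1|\le w^{22},\quad|\xi|\le\tfrac1{10},\quad\tfrac12\le\varrho\le2,\quad|\vartheta|\le\tfrac12 .\tag{7}$$
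The constants below do not depend on $w_0$.

In this region, $\eta_j=\xi_j+O(w)$ for $j=1,2$. Also $\Phi=O(w^9)$, $\partial_w\Phi=O(w^7)$, $\nabla P=O(w^{21})$ and $\nabla^2P=O(w^7)$. Differentiating $N_0$ turns (6) into
$$v^+=v-\mu\alpha-\nabla P(\alpha)+O(w^{29}),\qquad R\mu=\tfrac13(R-1)+P-\langle\nabla P,\alpha/R\rangle=O(w^{22}).$$
Thus $v$ moves by $O(w^{21})$, while all entries of $\alpha$ have modulus at least $w^{11}/2$. So (6) is valid, and $x$ and $w$ stay positive. Since $|v_i|=|\alpha_i|+1$, we get
$$w^+=w\big(1-\delta+O(\delta w^2)\big),\qquad R^+-1=\tfrac23(R-1)-\tfrac1{22}w^{22}+O(w^{29}).\tag{8}$$
In particular, the bound on $R$ in (7) is preserved.

Let $\Phi_1,\Phi_2$ be the derivatives of $\Phi$ in $\operatorname{Re}z$ and $\operatorname{Im}z$. Then
$$\Phi_2=2w^2+w^3(3\eta_2-\eta_1),\qquad \Phi_1+w^2\Phi_2=4w^4+w^5(5\eta_1-\eta_2)+O(w^6).$$
The coordinate $z$ occurs twice in $\alpha$, so the $z$-entry of $\nabla P$ is $\delta(\Phi_1+\mathrm i\Phi_2)$. Its radial and angular parts give
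$$
\begin{aligned}
r^+&=r-\delta\big(4w^4+w^5(5\xi_1+\xi_2)+O(w^6)\big),\\
\theta^+&=\theta-\delta\big(2w^2+w^3(3\xi_2-\xi_1)+O(w^4)\big).
\end{aligned}
$$
Combining these with (8), and treating the $\zeta$-entry in the same way, we obtain
$$\xi^+=e^{\mathrm i\delta}\xi+O(\delta w),\qquad v_\zeta^+=v_\zeta+\delta\big(1-\eta_3+\mathrm i\xi_1+O(w)\big).\tag{9}$$
The second relation implies
$$\varrho^+-\varrho=w^9\big(\cos\vartheta\,(1-\varrho\cos\vartheta)+\xi_1\sin\vartheta+O(w)\big).$$
This is positive for $\varrho\le3/4$ and negative for $\varrho\ge3/2$. The bounds on $\varrho$ are therefore preserved.

*The orbit.* Start at $w=w_0$, $R=1$, $\xi=1/20$ and $\zeta=w_0^{11}$, and put $\sigma_k=\sum_{l<k}\delta_l$. While the orbit stays in (7), equation (8) gives $\sum\delta_lw_l\le2w_0$. By (9), $\operatorname{Im}v_\zeta-\xi_2$ changes by $O(\delta w)$ in each iteration. Hence
$$\xi^k=\tfrac1{20}e^{\mathrm i\sigma_k}+O(w_0),\qquad\operatorname{Im}v_\zeta^k=\tfrac1{20}\sin\sigma_k+O(w_0).$$
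These estimates preserve the bounds on $\xi$ and $\vartheta$. By induction, the orbit never leaves (7).

By (8), $w_k\to0$. This forces $\sigma_k\to\infty$, with increments tending to zero. For small $w_0$, the sequence $\operatorname{sgn}\zeta^k=v_\zeta^k-\zeta^k$ therefore does not converge. One entry of $y^k$ is a fixed nonzero multiple of it. ∎
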